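\documentclass[letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{observation}[theorem]{Observation}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbf{E}}
\renewcommand{\Pr}{\mathbf{Pr}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\KL}{KL}

\title{Exact Distributed Algorithms for Random Colorings\\ down to $\Delta+1$ Colors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the problem of generating a random $k$-coloring of an $n$-vertex graph of maximum degree $\Delta$ in the LOCAL model. Carlson, Frishberg, and Vigoda (2023) gave a distributed flip dynamics that converges in $O(\log n)$ rounds when $k>(11/6-\eps^*)\Delta$, though not necessarily to the uniform distribution. Recent sequential results yield approximately uniform samples in $O(\log n)$ rounds when $k\ge\max\{\Delta+2,(1+\eps)\Delta\}$.

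We give a Las Vegas algorithm whose output is \emph{exactly} uniform and which takes $O_\eps(\log n)$ rounds with high probability whenever $k\ge(1+\eps)\Delta$. There is no other condition on $k$, $\Delta$, or the graph. For bounded degree this includes $k=\Delta+1$, where the Glauber dynamics need not be ergodic. For arbitrary $\Delta$ and every $k\ge\Delta+1$ we sample exactly in $O(\Delta^2\log^3n)$ rounds. We also show that $\Omega(\sqrt{\Delta/(k-\Delta)}\,\log n)$ rounds are necessary for $\Delta<k\le 2\Delta$, $\Delta\ge6$ and large $n$. Hence the hypothesis $k\ge(1+\eps)\Delta$ for logarithmic round complexity cannot be weakened.
\end{abstract}

\section{Introduction}

The subject of this paper is how quickly a network can sample from a Gibbs distribution defined on the network itself. We study proper colorings in Linial's LOCAL model~\cite{Linial}. Here the vertices of a graph $G=(V,E)$ are processors with distinct identifiers and private randomness. They communicate along the edges in synchronous rounds, and only the number of rounds is charged.

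Suppose $G$ has $n$ vertices and maximum degree at most $\Delta$. Write $\Omega$ for its set of proper $k$-colorings and $\mu$ for the uniform distribution on $\Omega$. The greedy algorithm finds a coloring when $k\ge\Delta+1$, and the clique $K_{\Delta+1}$ has none when $k\le\Delta$. So $k\ge\Delta+1$ is the widest range in which one can hope to sample from $\mu$ on all graphs.

The usual approach is to run a Markov chain. The Glauber dynamics recolors one vertex at a time. It is ergodic for $k\ge\Delta+2$, but for $k=\Delta+1$ it may be unable to move at all. The flip dynamics has more moves, since it may exchange two colors on a two-colored component.

For sequential algorithms, Jerrum~\cite{Jerrum} proved rapid mixing for $k>2\Delta$, and Vigoda~\cite{Vigoda} used flips to reach $11\Delta/6$. The constant was lowered in~\cite{CDMPP,CV,LO,Yang}. Very recently Mizgerd~\cite{Mizgerd}, and independently Shao and Shi~\cite{SS}, proved that the Glauber dynamics mixes in polynomial time for all $k\ge\Delta+2$. Mixing in $O(n\log n)$ steps is now known for $k\ge\max\{\Delta+2,(1+\eps)\Delta\}$~\cite{SS,Restrictions}. Boban et al.~\cite{Boban} proved this independently for large $\Delta$.

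For distributed algorithms, Feng, Sun, and Yin~\cite{FSY} obtained $O(\log n)$ rounds for $k>(2+\sqrt2+\eps)\Delta$, and an $\Omega(\log n)$ lower bound for fixed $k$. The range was widened to $k>(2+\eps)\Delta$ in~\cite{FG,FHY18}. Carlson, Frishberg, and Vigoda~\cite{CFV} proved $O(\log n)$ mixing of a distributed flip dynamics for $k>(11/6-\eps^*)\Delta$, where $\eps^*>0$ is a small constant. Their chain is not symmetric, and its stationary distribution need not be $\mu$. As observed in~\cite{DSV}, the new sequential bounds can be combined with the distributed Metropolis simulation of Feng, Hayes, and Yin~\cite{FHY21}. This gives approximate samples in $O(\log n)$ rounds for $k\ge\max\{\Delta+2,(1+\eps)\Delta\}$, the best previous result we know for general graphs.

Less is known about exact sampling. Strong spatial mixing gives exact samplers with polylogarithmically many rounds~\cite{FY,FJY}. Pemmaraju and Sobel~\cite{PS} asked whether colorings with $O(\Delta)$ colors can be sampled exactly in $O(\log n)$ rounds. Dani, Schager, and de Vos~\cite{DSV} recently answered this for trees.

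We answer the question for all graphs in the LOCAL model, with the optimal number of colors. Our results, stated formally in Section~\ref{sec:algorithm}, are as follows.
\begin{itemize}
\item For every $\eps>0$, every $\Delta$, and every $k\ge(1+\eps)\Delta$, we sample exactly from $\mu$ in $O_\eps(\log n)$ rounds (Theorem~\ref{thm:main}). In particular, on graphs of bounded degree we sample $(\Delta+1)$-colorings in $O(\log n)$ rounds. To our knowledge this case was open even for approximate sampling.
\item For every $k\ge\Delta+1$ we sample exactly in $O(\Delta^2\log^3n)$ rounds (Theorem~\ref{thm:poly}).
\item Even approximate sampling takes $\Omega(\sqrt{\Delta/(k-\Delta)}\,\log n)$ rounds (Theorem~\ref{thm:lower}). Thus an $O(\log n)$ bound with a uniform constant is possible precisely when $k/\Delta$ stays bounded away from~$1$.
\end{itemize}
We leave open whether $O(\sqrt\Delta\log n)$ rounds suffice for $k=\Delta+1$, and whether exact sampling in this range is possible with short messages.

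\subsection{Motivation}

Finding a $(\Delta+1)$-coloring is a basic symmetry-breaking task, and a simple randomized algorithm does it in $O(\log n)$ rounds for every $\Delta$~\cite{Luby}. It is natural to ask how much more a uniformly random solution costs. Our results show that $O(\log n)$ rounds still suffice for each fixed degree, but that the constant must grow at least like $\sqrt\Delta$.

Exactness is of separate interest. Truncating a Markov chain leaves a bias, and the example of~\cite{CFV} shows that parallelizing a chain can introduce another. The usual remedy is coupling from the past with a bounding chain, as in~\cite{PS}. It needs an explicit coupling, which the recent proofs near $k=\Delta$ do not supply. Our method needs only functional inequalities.

\subsection{Technical Contribution}

The first ingredient is a local way to remove the error of an approximate sampler. Suppose each coloring is produced with probability within a factor $1\pm n^{-C}$ of the correct one. We show that \emph{one} additional flip, made with a small and suitably chosen probability, gives exactly $\mu$. Computing that probability requires the whole graph. However, a private coin tells each vertex in advance whether it might have to flip, and with high probability none does. Correcting a sampler by rejection or by a rare expensive computation is a known idea~\cite{JVV,FY,GLMP}. What matters here is that the correction changes only a few colors, so the other vertices need not wait for it.

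The correction requires pointwise convergence. A log-Sobolev inequality would give this in time $O(\log k\log n)$, which is too slow for large degree. We instead run Gross's argument~\cite{Gross,DS} with a family of inequalities that interpolates between the modified and the standard log-Sobolev inequality; such families are studied in~\cite{MOS}. This gives time $O(\log k+\log n)$.

To reach $k=\Delta+1$ we use Mizgerd's three-color inequality~\cite{Mizgerd}. His spectral gap computation is stated for $k\ge\Delta+2$. We show that it extends to lists of size $\deg(v)+1$, because flips of stars connect all such list colorings. From it we derive a variance bound for functions of arbitrary disjoint vertex sets. This bound is used in all three theorems.

We rely on two results from recent preprints, stated below as Theorems~\ref{thm:AT} and~\ref{thm:three}. The other tools we quote are classical.

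\section{Corrected Flip Dynamics}

This section fixes notation, describes the algorithm, and states the theorems.

\subsection{Preliminaries}

Throughout, $2\le\Delta<n$ and $k\ge\Delta+1$, and the vertices know $n,\Delta,k$. Logarithms are natural and colorings are proper. As usual in the LOCAL model, a vertex may sample from any distribution determined by what it knows.

In a \emph{Las Vegas} algorithm, each vertex irrevocably outputs a color after a random, almost surely finite, number of rounds. It continues to relay messages afterwards. The algorithm \emph{finishes} when all vertices have output. If an exact sampler finishes within $t$ rounds with probability $1-\delta$, then stopping it at round $t$ gives an ordinary $t$-round algorithm with total variation error at most $\delta$.

Distinct components of $G$ run independently, and $\mu$ is a product over components. When proving exactness we therefore take $G$ to be connected, with $|V|\le n$.

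\begin{definition}
A graph with lists $L(v)\subseteq[k]$ is an \emph{admissible instance} if $|L(v)|\ge\deg(v)+1$ for every $v$. Its colorings are the proper colorings $\sigma$ with $\sigma(v)\in L(v)$ for all $v$.
\end{definition}

An admissible instance has a coloring, and it remains admissible when vertices or edges are deleted. Conditioning on $\sigma(v)=c$ amounts to deleting $v$ and removing $c$ from its neighbors' lists. We call this \emph{pinning}; it also preserves admissibility. Unless stated otherwise, expectations, inner products and norms refer to the uniform distribution on the colorings of the instance at hand. We write $\Ent f=\E[f\log f]-\E f\log\E f$.

\begin{observation}\label{obs:half}
Suppose $|L(v)|\ge\deg(v)+2$ in an admissible instance. Given all other colors, $\sigma(v)$ is uniform on at least two values. Hence removing one color from $L(v)$, or adding one edge at $v$, keeps at least half of the colorings.
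\end{observation}

\subsection{Clusters}

Let $\sigma$ be a coloring and $c\ne\sigma(v)$. The \emph{cluster} $S_\sigma(v,c)$ is the component of $v$ in the subgraph induced by the colors $\sigma(v)$ and $c$. \emph{Flipping} it exchanges these two colors on it, which gives another proper coloring.

Fix an integer $h\ge1$, the \emph{cap}. If $c\ne\sigma(v)$ and $|S_\sigma(v,c)|\le h$, let $\sigma^{v,c}$ be the result of the flip. Otherwise let $\sigma^{v,c}=\sigma$. Put $\nabla_{v,c}f(\sigma)=f(\sigma^{v,c})-f(\sigma)$.

\subsection{Markov Chains}

The \emph{flip dynamics with cap $h$} runs in continuous time. Each vertex $v$ is \emph{updated} at the times of a rate-one Poisson process. An update proposes a uniform color $c$ and replaces $\sigma$ by $\sigma^{v,c}$. For $h=1$ this is the Metropolis form of the Glauber dynamics.

The generator is $Q=\frac1k\sum_{v,c}\nabla_{v,c}$, and we write $P_t=e^{tQ}$. A cluster $S$ with $|S|\le h$ is flipped at rate $|S|/k$, and it is flipped back at the same rate. So $Q$ is symmetric and $\mu$ is stationary. The Dirichlet form is
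\begin{equation}\label{eq:dirichlet}
\EE(f,g)=-\langle f,Qg\rangle=\frac1{2k}\,\E\sum_{v,c}\nabla_{v,c}f\;\nabla_{v,c}g .
\end{equation}
The \emph{spectral gap} is at least $\gamma$ if $\gamma\Var f\le\EE(f,f)$ for all $f$. In that case $\|P_tf-\E f\|_2\le e^{-\gamma t}\|f-\E f\|_2$.

A distribution $\nu$ on $\Omega$ has \emph{density} $g=\nu/\mu$ and \emph{pointwise error} $\|g-1\|_\infty$.

\subsection{Algorithm Description}\label{sec:algorithm}

Fix a constant $A\ge1$ and put $p=n^{-A-2}$. The cap $h$ and a time $t^*$ are chosen in Section~\ref{sec:analysis}. On a connected graph the algorithm is as follows.

\begin{enumerate}
\item Compute some coloring $X_0$.
\item Simulate the flip dynamics from $X_0$ for time $t^*$, and call the result $Y$.
\item \emph{Correction.} Let $g$ be the density of the law of $Y$, and let $\phi=\int_0^\infty(P_tg-1)\,dt$. Both functions are determined by the graph and its identifiers.
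\begin{enumerate}
\item Each vertex becomes \emph{active} independently with probability $p$. A vertex $u$ with no active vertex within distance $h$ outputs $Y(u)$.
\item An active vertex $v$ collects the graph, the coloring $Y$, and the set of active vertices. If it is the only active vertex, it picks a uniform $c\in[k]$ and replaces $Y$ by $Y^{v,c}$ with probability
\begin{equation}\label{eq:accept}
\frac{\bigl(\phi(Y)-\phi(Y^{v,c})\bigr)_+}{p(1-p)^{|V|-1}\,g(Y)} .
\end{equation}
Otherwise it changes nothing. It then reports the outcome to the vertices within distance $h$, which output their colors.
\end{enumerate}
\end{enumerate}

A flip at $v$ changes only colors within distance $h$ of $v$, so steps 3(a) and 3(b) are consistent. The next lemma applies to any Las Vegas procedure for producing $Y$.

\begin{lemma}\label{lem:correct}
Suppose the flip dynamics with cap $h$ has spectral gap at least $\gamma\in(0,1]$, and the law of $Y$ has pointwise error at most
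\begin{equation}\label{eq:delta}
\delta(\gamma):=\frac{\gamma p}{8n\log k}.
\end{equation}
Then step 3 is well defined and its output has law exactly $\mu$. With probability at least $1-n^{-A-1}$ it takes $O(h)$ rounds.
\end{lemma}

\begin{proof}
Write $\delta=\delta(\gamma)$. The operator $P_t$ contracts the supremum norm, and $\|f\|_\infty\le k^{n/2}\|f\|_2$ for all $f$. Hence
\[
\|\phi\|_\infty\le\int_0^\infty\delta\min\{1,k^{n/2}e^{-\gamma t}\}\,dt
=\frac\delta\gamma\Bigl(\frac{n\log k}2+1\Bigr)\le\frac p8 .
\]
Also $g\ge1/2$ and $(1-p)^{|V|-1}\ge1/2$. So \eqref{eq:accept} lies in $[0,1]$.

A given vertex is the only active one with probability $p(1-p)^{|V|-1}$. Therefore, for $\tau\ne\sigma$, the probability that $Y=\sigma$ and the output is $\tau$ equals
$\mu(\sigma)Q(\sigma,\tau)(\phi(\sigma)-\phi(\tau))_+$.
Since $Q$ is symmetric and $\mu$ is uniform, the output equals $\sigma$ with probability
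\[
\mu(\sigma)\Bigl(g(\sigma)+\sum_{\tau\ne\sigma}Q(\sigma,\tau)\bigl(\phi(\tau)-\phi(\sigma)\bigr)\Bigr)=\mu(\sigma)\,(g+Q\phi)(\sigma).
\]
This is $\mu(\sigma)$, because $Q\phi=\int_0^\infty\frac d{dt}P_tg\,dt=1-g$. Finally, with probability at least $1-np$ no vertex in the network is active.
\end{proof}

Step 3(b) may use exponential local computation, but it is reached with probability at most $n^{-A-1}$. We next implement steps 1 and 2. The case $h=1$ is due to Feng, Hayes, and Yin~\cite{FHY21}, and we include a short proof.

\begin{lemma}\label{lem:local}
Let $\lambda=3$ if $h=1$, and $\lambda=k^{2h}$ otherwise. Steps 1 and 2 have an exact Las Vegas implementation that takes $O(h(\lambda t^*+A\log n))$ rounds with probability at least $1-2n^{-A-1}$.
\end{lemma}

\begin{proof}
For step 1 use Luby's $(\Delta+1)$-coloring algorithm~\cite{Luby}. In each of its constant-round iterations, every uncolored vertex fixes its color with probability at least $1/4$. It finishes in $O(A\log n)$ rounds with probability at least $1-n^{-A-1}$.

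For step 2, each vertex draws its update times and proposals in advance and sends them to distance $2h$. It also sends its initial color, and the outcomes of its updates in order, as soon as it knows them. An update whose outcome is known is \emph{resolved}. We define the \emph{predecessors} of an update so that it can be resolved once their outcomes and the nearby initial colors have arrived.

Suppose $h>1$. An update at $v$ reads and changes only colors within distance $h$ of $v$. Its predecessors are all earlier updates within distance $2h$.

Suppose $h=1$. Say that an update \emph{involves} the color it proposes and the color its vertex holds just before it. Consider an update at $v$ that proposes $c$ at time $t$. Its predecessors are the earlier updates at $v$, and the earlier updates at neighbors of $v$ that involve $c$. To resolve it, $v$ must decide for each neighbor $u$ whether $u$ holds $c$ at time $t$. It can do so if all updates of $u$ before $t$ are resolved. It can also do so if the last known color of $u$ is not $c$ and no unresolved update of $u$ before $t$ proposes $c$. In every other case some unresolved update of $u$ before $t$ involves $c$, and that update is a predecessor.

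A \emph{chain} is a sequence of updates, each a predecessor of the next. If there is no chain of length $\ell$, step 2 ends $O(h\ell)$ rounds after step 1. Given the history up to time $t$, each existing chain is extended at rate at most $\lambda$. Indeed, for $h=1$ its last update involves at most two colors, so the rate is at most $1+2\Delta/k\le3$. For $h>1$, a ball of radius $2h$ has at most $k^{2h}$ vertices.

Let $N_\ell(t)$ be the expected number of chains of length $\ell$ in $[0,t]$. Then $N_1(t)\le nt$ and $N_{\ell+1}(t)\le\lambda\int_0^tN_\ell(s)\,ds$. Thus $N_\ell(t^*)\le n(\lambda t^*)^\ell/\ell!$, which is at most $n2^{-\ell}$ for $\ell\ge2e\lambda t^*$. Take $\ell=\lceil2e\lambda t^*+(A+2)\log_2n\rceil$.
\end{proof}

We can now state the results.

\begin{theorem}\label{thm:main}
For all $\eps>0$ and $A\ge1$ there is $C=C(\eps,A)$ with the following property. For all $\Delta\ge2$ and $k\ge(1+\eps)\Delta$, there is a Las Vegas LOCAL algorithm that outputs an exactly uniform $k$-coloring of every $n$-vertex graph of maximum degree at most $\Delta$. It finishes within $C\log n$ rounds with probability at least $1-n^{-A}$.
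\end{theorem}

Taking $\eps=1/\Delta$ covers every $k\ge\Delta+1$. Our constant $C$ grows very quickly as $\eps\to0$. The next theorem has polynomial dependence on $\Delta$, at the price of two more logarithms.

\begin{theorem}\label{thm:poly}
For all $A\ge1$, $\Delta\ge2$ and $k\ge\Delta+1$, there is a Las Vegas LOCAL algorithm that outputs an exactly uniform $k$-coloring of every $n$-vertex graph of maximum degree at most $\Delta$. It finishes within $O_A(\Delta^2\log^3n)$ rounds with probability at least $1-n^{-A}$.
\end{theorem}

\begin{theorem}\label{thm:lower}
Let $\Delta\ge6$ and $\Delta<k\le2\Delta$, and let $n$ be sufficiently large in terms of $k$. There is an $n$-vertex bipartite graph of maximum degree at most $\Delta$ on which every LOCAL algorithm with at most
\[
\frac1{300}\sqrt{\frac{\Delta}{k-\Delta}}\;\log n
\]
rounds has output at total variation distance at least $1/2$ from $\mu$.
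\end{theorem}

\section{Analysis of the Corrected Flip Dynamics}\label{sec:analysis}

Here we prove Theorem~\ref{thm:main}, deferring one lemma to Section~\ref{sec:spare}.

\subsection{Entropy Inequalities}

Write $\Ent_v$ and $\Cov_v$ for entropy and covariance conditional on all colors except that of $v$. For large $k$ we use approximate tensorization of entropy, proved by Boban et al.~\cite[Section 8]{Boban} and also in~\cite{SS,Restrictions}.

\begin{theorem}[\cite{Boban,SS,Restrictions}]\label{thm:AT}
For every $\eps>0$ there are $k_0$ and $C_0$ such that the following holds. If $G$ has maximum degree at most $\Delta$ and $k\ge\max\{k_0,(1+\eps)\Delta\}$, then
$\Ent f\le C_0\sum_{v}\E[\Ent_vf]$ for every $f:\Omega\to(0,\infty)$.
\end{theorem}

No such inequality holds on all graphs when $k=\Delta+1$, since the right side vanishes on $K_{\Delta+1}$. For bounded $k$ we use the following lemma, proved in Section~\ref{sec:spare}.

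\begin{lemma}\label{lem:LSI}
For every $k$ there is $C_k$ such that, whenever $k\ge\Delta+1$, the flip dynamics with cap $k$ satisfies
$\Ent f\le C_k\,\EE(\sqrt f,\sqrt f)$ for every $f:\Omega\to(0,\infty)$.
\end{lemma}

For the rest of this section assume $k\ge(1+\eps)\Delta$. Set $h=1$ if $k\ge k_0$, and $h=k$ otherwise. Then $h$ and the rate $\lambda$ of Lemma~\ref{lem:local} are bounded in terms of $\eps$.

\begin{lemma}\label{lem:family}
There is $K=K(\eps)\ge1$ such that, for all $\theta\in(0,1/2]$ and $f:\Omega\to(0,\infty)$,
\begin{equation}\label{eq:family}
\Ent f\le K\Bigl(\frac1\theta+\log k\Bigr)\EE(f^\theta,f^{1-\theta}).
\end{equation}
\end{lemma}

\begin{proof}
Suppose $k<k_0$. For $x\ge y>0$, the Cauchy--Schwarz inequality gives
\[
(\sqrt x-\sqrt y)^2=\frac14\Bigl(\int_y^xu^{-1/2}du\Bigr)^2\le\frac{(x^\theta-y^\theta)(x^{1-\theta}-y^{1-\theta})}{4\theta(1-\theta)} .
\]
So $\EE(\sqrt f,\sqrt f)\le\EE(f^\theta,f^{1-\theta})/(2\theta)$, and Lemma~\ref{lem:LSI} applies.

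Suppose $k\ge k_0$. We first consider a positive function $f$ on a uniform probability space with at most $k$ points. Normalize it so that $\E f=1$; then $f\le k$. For $0<u\le k$, the numbers $\log u$ and $1-u^{-\theta}$ have the same sign, and
\[
|\log u|\le(1/\theta+\log k)\,|1-u^{-\theta}| .
\]
With $z=\theta|\log u|$, this follows from $e^z-1\ge z$ when $u\le1$, and from $1-e^{-z}\ge z/(1+z)$ when $u\ge1$. Integrating from $1$ to $f$ and taking expectations gives
\[
\Ent f\le\Bigl(\frac1\theta+\log k\Bigr)\frac{1-\E f^{1-\theta}}{1-\theta}\le2\Bigl(\frac1\theta+\log k\Bigr)\Cov(f^\theta,f^{1-\theta}).
\]
The last step uses $\E f^\theta\le1$. The resulting inequality is homogeneous, so the normalization can be dropped.

Apply it to each term $\Ent_vf$ in Theorem~\ref{thm:AT}. Let $a_v$ be the number of colors absent from the neighborhood of $v$. For $h=1$, equation~\eqref{eq:dirichlet} reads
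\[
\EE(f^\theta,f^{1-\theta})=\sum_v\E\Bigl[\frac{a_v}k\Cov_v(f^\theta,f^{1-\theta})\Bigr].
\]
The covariances are nonnegative, and $a_v/k\ge1-\Delta/k\ge\eps/(1+\eps)$. So \eqref{eq:family} holds once $K\ge2C_0(1+1/\eps)$.
\end{proof}

\subsection{Pointwise Mixing}

\begin{lemma}\label{lem:pointwise}
The spectral gap is at least $1/(2K)$. For all $\sigma,\tau\in\Omega$ and $t\ge4K\log(nk)$,
\[
\Bigl|\frac{P_t(\sigma,\tau)}{\mu(\tau)}-1\Bigr|\le4(nk)^2e^{-t/(2K)} .
\]
\end{lemma}

\begin{proof}
Put $f=1+xu$ in \eqref{eq:family}, divide by $x^2$, and let first $x\to0$ and then $\theta\to0$. This gives $\Var u\le2K\EE(u,u)$. In particular the chain is irreducible.

Let $g_t=g^\sigma_t$ be the density of $P_t(\sigma,\cdot)$, which is positive for $t>0$. Define $\theta(t)$ by
\[
\theta(0)=\frac1{nk},\qquad \theta'=\frac1{K(1/\theta+\log k)} .
\]
It reaches $1/2$ by time $K(\log(nk)+\frac12\log k)\le t_0:=2K\log(nk)$. Until it does, put $q=1/(1-\theta)$ and $f=g_t^q$. Since $q'/q^2=\theta'$, differentiation and \eqref{eq:family} give
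\[
\frac d{dt}\log\|g_t\|_{q}=\frac{\theta'\Ent f-\EE(f^\theta,f^{1-\theta})}{\E f}\le0 .
\]
The initial norm is $|\Omega|^{\theta(0)}\le k^{1/k}\le2$. As $P_t$ contracts $L^2$, we obtain $\|g_{t_0}-1\|_2\le\|g_{t_0}\|_2\le2$. For $t\ge2t_0$, symmetry and the spectral gap now give
\[
\Bigl|\frac{P_t(\sigma,\tau)}{\mu(\tau)}-1\Bigr|=\bigl|\langle g^\sigma_{t/2}-1,\,g^\tau_{t/2}-1\rangle\bigr|\le4e^{-(t-2t_0)/(2K)}=4(nk)^2e^{-t/(2K)}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Let $\gamma=1/(2K)$. Choose $A'=A'(\eps,A)$ so that $n^{A'/2}\ge32Kn^{A+5}$ for all $n\ge3$.

Suppose $k\le n^{A'}$. Define $t^*$ by $4(nk)^2e^{-t^*/(2K)}=\delta(\gamma)$. Then $t^*\ge4K\log(nk)$ and $t^*=O_{\eps,A}(\log n)$. By Lemma~\ref{lem:pointwise}, the law of $Y$ has pointwise error at most $\delta(\gamma)$, whatever the law of $X_0$. Lemma~\ref{lem:correct} shows that the output is exactly uniform. By Lemmas~\ref{lem:correct} and~\ref{lem:local}, the algorithm takes $O_{\eps,A}(\log n)$ rounds except with probability $3n^{-A-1}\le n^{-A}$.

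Suppose $k>n^{A'}$. We replace steps 1 and 2 by a greedy procedure. Each vertex draws a uniform ordering of $[k]$. It takes the first color that is not taken by a neighbor with a smaller identifier. Every coloring then has probability between $k^{-|V|}$ and $(k-\Delta)^{-|V|}$. So the pointwise error is at most $(1-\Delta/k)^{-n}-1\le2n^2/k$. This is at most $\delta(\gamma)$, because $k/\log k\ge\sqrt k\ge32Kn^{A+5}$.

Each vertex takes one of its first $\Delta+1$ colors. Hence a vertex can fix its first color after one round, unless that color is among the first $\Delta+1$ colors of a neighbor. In that case it waits for its smaller neighbors. The probability that any vertex waits is at most $n^3/k\le n^{-A-1}$. Lemma~\ref{lem:correct} again completes the proof.
\end{proof}

\section{Analysis with One Spare Color}\label{sec:spare}

We now prove Lemma~\ref{lem:LSI}, along with two variance bounds that are needed later.

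\subsection{Flipping Stars}

In a list instance, call a flip \emph{legal} if both of its colors belong to the list of every vertex of the cluster. Single vertices and single edges count as stars.

\begin{lemma}\label{lem:stars}
Any two colorings of an admissible instance are joined by a sequence of legal flips of clusters that are stars. Moreover, a legal flip of a pinned instance is a legal flip of the original instance.
\end{lemma}

\begin{proof}
Suppose $v$ is pinned to $c$. If a legal flip of the pinned instance uses $c$, its cluster contains no neighbor of $v$. So restoring $v$ does not enlarge the cluster of any legal flip. This proves the second claim.

For the first claim we use induction on the number of vertices. Let $\sigma,\tau$ be distinct colorings, and pick $v$ with $a=\sigma(v)\ne c=\tau(v)$. The neighbors of $v$ with color $c$ in $\sigma$ are pairwise nonadjacent. Recolor each one that can be recolored on its own.

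Let $u$ be one that remains. Every color of $L(u)\setminus\{c\}$ appears on a neighbor of $u$, and there are at least $\deg(u)$ such colors. So the neighbors of $u$ have distinct colors, all in $L(u)$. In particular $a\in L(u)$, and $v$ is the only neighbor of $u$ with color $a$. The $\{a,c\}$-cluster of $v$ is therefore a star, and its flip is legal. Flip it, pin $v$ to $c$, and apply the induction hypothesis.
\end{proof}

\subsection{Variance Bounds}

We recall the framework of~\cite[Section 2]{Mizgerd}. Let $H$ be a graph in which some vertices are \emph{marked}, and let $\sigma$ be a uniform coloring of $H$. For a pair $\alpha$ of colors, condition on the set $\sigma^{-1}(\alpha)$ and on the colors outside it. Each component of $H[\sigma^{-1}(\alpha)]$ has two colorings, so the conditional law is uniform on a Boolean cube. On this cube a function has a Fourier expansion $f=\sum_\cS\hat f_\alpha(\cS)\chi_\cS$, indexed by sets $\cS$ of components.

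Call $\cS$ \emph{retained} if one of its components is a tree with no marked vertex. Let $T_\cS$ be a smallest such tree, with ties broken by a fixed ordering of vertex sets. The operator $\LL_\alpha$ multiplies $\chi_\cS$ by $1/|T_\cS|$ if $\cS$ is retained, and by $0$ otherwise. It is self-adjoint and positive semidefinite. Put $\LL=\sum_\alpha\LL_\alpha$. From now on, sums over $\cS$ range over retained sets, and $\partial_HT$ is the set of edges of $H$ with exactly one end in $T$.

\begin{theorem}[{Mizgerd~\cite[Lemma 2.2]{Mizgerd}}]\label{thm:three}
For every $3$-colorable graph $H$, every set of marked vertices, and every real function $f$ on the $3$-colorings of $H$,
\[
\|\LL f\|_2^2\ge\E\sum_{\alpha,\cS}\frac{|T_\cS|+2-|\partial_HT_\cS|}{2|T_\cS|^2}\,\hat f_\alpha(\cS)^2 .
\]
\end{theorem}

We use the marks to encode lists. Given an admissible instance on $G$, form $G^+$ by adding a marked clique $z_1,\dots,z_k$ and joining $v$ to $z_c$ whenever $c\notin L(v)$. Every unmarked vertex has degree at most $k-1$ in $G^+$. The $k$-colorings of $G^+$ correspond bijectively to pairs $(\pi,\sigma)$, where $\pi$ is a permutation of $[k]$ and $\sigma$ is a coloring of the instance. Here $z_c$ has color $\pi(c)$ and $v$ has color $\pi(\sigma(v))$. In this way we regard functions of $\sigma$ as functions on the colorings of $G^+$.

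\begin{lemma}\label{lem:tree}
Every function $f$ on the colorings of an admissible instance satisfies
\begin{equation}\label{eq:tree}
\Var f\le2\,\E\sum_{\alpha,\cS}\frac{\hat f_\alpha(\cS)^2}{|T_\cS|},
\end{equation}
where the Fourier expansions are taken in $G^+$.
\end{lemma}

\begin{proof}
The computation follows~\cite[Theorem 2.1]{Mizgerd}. Let $u$ be any function on the colorings of $G^+$. For disjoint pairs $\alpha,\beta$, the operators $\LL_\alpha$ and $\LL_\beta$ act on different factors of a product of two cubes. They commute, so $\langle\LL_\alpha u,\LL_\beta u\rangle\ge0$. Each pair of colors lies in $k-2$ triples, and two distinct intersecting pairs lie in exactly one. Therefore
\[
\|\LL u\|_2^2\ge\sum_{|\Gamma|=3}\Bigl\|\sum_{\alpha\subset\Gamma}\LL_\alpha u\Bigr\|_2^2-(k-3)\sum_\alpha\|\LL_\alpha u\|_2^2 .
\]
For each triple $\Gamma$, condition on the set of vertices with colors in $\Gamma$ and on all other colors. Apply Theorem~\ref{thm:three} to the subgraph induced by this set.

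Fix $\alpha$ and $\cS$, and let $t=|T_\cS|$. Each edge leaving $T_\cS$ is counted for exactly one triple containing $\alpha$. Since $T_\cS$ is an unmarked tree, there are at most $(k-1)t-2(t-1)=(k-3)t+2$ such edges. So the total coefficient of $\hat u_\alpha(\cS)^2$ is at least
\[
\frac{(k-2)(t+2)-(k-3)t-2}{2t^2}-\frac{k-3}{t^2}=\frac1{2t}.
\]
Thus $\|\LL u\|_2^2\ge\frac12\langle u,\LL u\rangle$, and every nonzero eigenvalue of $\LL$ is at least $1/2$.

A function in the kernel of $\LL$ has no retained Fourier coefficient, so flipping an unmarked tree does not change it. A legal star flip of $\sigma$ is such a flip in $G^+$. By Lemma~\ref{lem:stars}, functions in the kernel depend only on $\pi$. Since $\pi$ and $\sigma$ are independent, $f-\E f$ is orthogonal to the kernel. Hence $\Var f\le2\langle f,\LL f\rangle$, which is \eqref{eq:tree}.
\end{proof}

By Parseval's identity and the law of total variance, each pair $\alpha$ satisfies
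\begin{equation}\label{eq:parseval}
\E\sum_\cS\hat f_\alpha(\cS)^2\le\Var f .
\end{equation}

\begin{lemma}\label{lem:blocks}
In an admissible instance, let $B_1,\dots,B_m$ be disjoint vertex sets, and let $f_i$ depend only on the colors in $B_i$. Then
$\Var\bigl(\sum_if_i\bigr)\le k^2\sum_i\Var f_i$.
\end{lemma}

\begin{proof}
Let $f=\sum_if_i$. If $B_i$ misses $T_\cS$, then flipping $T_\cS$ does not change $f_i$, so $\hat f_{i,\alpha}(\cS)=0$. At most $|T_\cS|$ of the sets $B_i$ meet $T_\cS$. By Cauchy--Schwarz, $\hat f_\alpha(\cS)^2/|T_\cS|\le\sum_i\hat f_{i,\alpha}(\cS)^2$. Now use \eqref{eq:tree}, apply \eqref{eq:parseval} to each $f_i$, and note that $2\binom k2\le k^2$.
\end{proof}

\begin{lemma}\label{lem:gap}
If $k\ge\Delta+1$, the flip dynamics with cap $h=2k^2$ has spectral gap at least $1/(2k)$.
\end{lemma}

\begin{proof}
Use \eqref{eq:tree} with all lists equal to $[k]$. By \eqref{eq:parseval}, the terms with $|T_\cS|>h$ contribute at most $(k^2/h)\Var f=\frac12\Var f$.

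For an unmarked tree $T$, the sum $\sum_{\cS\ni T}\hat f_\alpha(\cS)^2$ is one quarter of the mean squared change of $f$ on the cube when $T$ is flipped. So the remaining terms contribute at most $\frac12\E\sum_{v,c}(\nabla_{v,c}f)^2=k\,\EE(f,f)$. Thus $\Var f\le2k\,\EE(f,f)$.
\end{proof}

\subsection{From Variance to Entropy}

We follow the strategy of Chen, Liu, and Vigoda~\cite{CLV}, in the language of entropic independence~\cite{AJKPV,CE}. We give the argument in full, since single-site moves need not connect our state space.

Let $b=1/(k2^k)$. In every admissible instance,
\begin{equation}\label{eq:marginal}
\Pr(\sigma(v)=c)\ge b\qquad\text{for all }c\in L(v).
\end{equation}
To see this, let $Z$ be the number of colorings after $v$ is deleted. The original instance has at most $kZ$ colorings. By Observation~\ref{obs:half}, applied to each neighbor of $v$ in turn, at least $2^{-\deg(v)}Z$ of them have $\sigma(v)=c$.

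\begin{lemma}\label{lem:EI}
Let $\eta=2k^4/b^2$. Every positive function $f$ on the colorings of an admissible instance satisfies
$\sum_v\Ent\bigl(\E[f\mid\sigma(v)]\bigr)\le\eta\Ent f$.
\end{lemma}

\begin{proof}
Put $B=k^4/b$. We first show that if $F=\sum_vf_v(\sigma(v))$ with $|f_v|\le a_v$, then
\begin{equation}\label{eq:subgaussian}
\log\E\, e^{F-\E F}\le\frac B2\sum_va_v^2 .
\end{equation}
We use induction on the number of vertices, the empty instance being trivial. Let $g_v=\E[F\mid\sigma(v)]-\E F$ and $W=\sum_v\E g_v^2$. By Cauchy--Schwarz and Lemma~\ref{lem:blocks},
\[
W=\Cov\Bigl(F,\sum_vg_v\Bigr)\le\Bigl(k^2\sum_va_v^2\Bigr)^{1/2}(k^2W)^{1/2}.
\]
So $W\le k^4\sum_va_v^2$, and some vertex $v$ has $\E g_v^2\le k^4a_v^2$. For this vertex, \eqref{eq:marginal} gives $\|g_v\|_\infty^2\le Ba_v^2$. Hoeffding's lemma then gives $\E e^{g_v}\le e^{Ba_v^2/2}$. Condition on $\sigma(v)$ and apply the induction hypothesis to the pinned instance. This proves \eqref{eq:subgaussian}.

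Now let $\mu$ be the uniform law for the instance, normalize $\E f=1$, and put $\nu=f\mu$. Write $\mu_v,\nu_v$ for the marginals and $\delta_v=\sum_c|\nu_v(c)-\mu_v(c)|$. Take $f_v(c)=(\delta_v/B)\operatorname{sign}(\nu_v(c)-\mu_v(c))$. The variational formula for relative entropy and \eqref{eq:subgaussian} give
\[
\Ent f=\KL(\nu\|\mu)\ge\E_\nu F-\log\E_\mu e^F\ge\sum_v\frac{\delta_v^2}{2B}.
\]
On the other hand,
\[
\Ent\bigl(\E[f\mid\sigma(v)]\bigr)=\KL(\nu_v\|\mu_v)\le\sum_{c\in L(v)}\frac{(\nu_v(c)-\mu_v(c))^2}{\mu_v(c)}\le\frac{\delta_v^2}b .
\]
Summing over $v$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:LSI}]
For $U\subseteq V$, let $e(U)$ be the expected entropy of $f$ conditional on the colors outside $U$. Let $\Psi(\rho)$ be the mean of $e(U)$ when $U$ contains each vertex independently with probability $\rho$. Thus $\Psi(1)=\Ent f$.

By the chain rule, $e(U)-e(U\setminus\{v\})$ is the expected entropy of $\E[f\mid\sigma(v)]$ in the instance obtained by pinning $V\setminus U$. Lemma~\ref{lem:EI} therefore gives
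\[
\rho\,\Psi'(\rho)=\E_U\sum_{v\in U}\bigl(e(U)-e(U\setminus\{v\})\bigr)\le\eta\,\Psi(\rho).
\]
Hence $\Ent f\le\rho^{-\eta}\Psi(\rho)$ for $0<\rho\le1$.

Given the colors outside $U$, the components $W$ of $G[U]$ are colored independently. Tensorization of entropy for product measures gives $e(U)\le\sum_We(W)$. To bound $e(W)$, fix the colors outside $W$, and let $N\le k^{|W|}$ be the number of extensions. On this uniform space $\max f\le N\,\E f$, so
\[
\Ent f\le\frac{\Var f}{\E f}\le\frac{(\max f-\min f)^2}{4\,\E f}\le N\bigl(\max\sqrt f-\min\sqrt f\bigr)^2 .
\]
By Lemma~\ref{lem:stars}, a maximizer and a minimizer are joined by a simple path of fewer than $N$ star flips inside $W$. A star has at most $\Delta+1\le k$ vertices, so these are moves of the dynamics. Apply Cauchy--Schwarz along the path, bound the sum over the path by the sum over all $N$ extensions, and average over the outside colors. This gives
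\[
e(W)\le k^{3|W|}\sum_{v\in W}D_v,\qquad\text{where }D_v=\E\sum_c\bigl(\nabla_{v,c}\sqrt f\bigr)^2 .
\]
A vertex lies in at most $\Delta^{2j}\le k^{2j}$ connected sets of size $j$. Each is a component of $G[U]$ with probability at most $\rho^j$. For $\rho=1/(2k^5)$ we conclude that
\[
\Psi(\rho)\le\sum_vD_v\sum_{j\ge1}(k^5\rho)^j=2k\,\EE(\sqrt f,\sqrt f).
\]
The lemma follows with $C_k=2k(2k^5)^\eta$.
\end{proof}

\section{Proof of Polynomial Dependence on the Degree}

For Theorem~\ref{thm:poly} we keep the correction step but produce $Y$ differently. We color the vertices one at a time from locally estimated marginals, and parallelize this with a network decomposition. This scheme is due to Feng and Yin~\cite{FY}. The new input is a decay estimate that holds for all admissible instances.

\subsection{Decay of Correlations}

\begin{lemma}\label{lem:decay}
In an admissible instance, let $X=\one(\sigma(v)=c)$. Let $\mathcal A$ be an event determined by the colors at distance at least $R$ from $v$. Then $|\Cov(X,\one_{\mathcal A})|\le2^{-\lfloor R/(4k^2)\rfloor}$.
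\end{lemma}

\begin{proof}
Let $X_r$ be the expectation of $X$ given the colors at distance at least $r$ from $v$, and let $s_r=\Var X_r$. The $X_r$ form a reverse martingale. So $s_r$ is nonincreasing and $\Cov(X_i,X_j)=s_{\max\{i,j\}}$. By the Markov property, $X_r$ depends only on the colors at distance exactly $r$. These spheres are disjoint, so Lemma~\ref{lem:blocks} gives
\[
\ell^2s_{r+\ell}\le\Var(X_{r+1}+\dots+X_{r+\ell})\le k^2\ell\,s_r .
\]
For $\ell=4k^2$ this says $s_{r+\ell}\le s_r/4$. Finally, $s_0\le1$ and $|\Cov(X,\one_{\mathcal A})|=|\Cov(X_R,\one_{\mathcal A})|\le\sqrt{s_R}$.
\end{proof}

\begin{lemma}\label{lem:estimate}
Suppose $\zeta:=n^22^{-\lfloor R/(4k^2)\rfloor}\le1/4$. In an admissible instance with at most $n$ vertices, the part within distance $R+1$ of $v$ determines a distribution $\tilde\mu_v$ on $L(v)$ such that
\[
e^{-8n\zeta}\le\frac{\tilde\mu_v(c)}{\Pr(\sigma(v)=c)}\le e^{8n\zeta}\qquad\text{for all }c\in L(v).
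\]
\end{lemma}

\begin{proof}
First take any vertex $u$ of any admissible instance with at most $n$ vertices. Delete the edges leaving the ball of radius $R$ around $u$, and restore them one at a time. Each restoration conditions on an event that is determined at distance at least $R$ from $u$. By Observation~\ref{obs:half}, that event has probability at least $1/2$. By Lemma~\ref{lem:decay}, the restoration changes $\Pr(\sigma(u)=c)$ by at most $2\cdot2^{-\lfloor R/(4k^2)\rfloor}$. There are at most $n^2/2$ edges, so the ball determines this probability up to additive error $\zeta$.

Now let $u_1,\dots,u_d$ be the neighbors of $v$. For $c\in L(v)$, the probability of $\sigma(v)=c$ is proportional to
$\prod_{i=1}^d\Pr_{i,c}(\sigma(u_i)\ne c)$.
Here $\Pr_{i,c}$ refers to the admissible instance in which $v$ is deleted and $c$ is removed from the lists of $u_1,\dots,u_{i-1}$. Each factor is at least $1/2$ by Observation~\ref{obs:half}. So the ball around $u_i$ determines it up to a factor $e^{\pm4\zeta}$. Multiply these estimates and normalize.
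\end{proof}

\subsection{Proof of Theorem~\ref{thm:poly}}

We use the following result of Linial and Saks~\cite{LS}. On any network with at most $n$ vertices, $O(\log n)$ rounds suffice to select disjoint, pairwise nonadjacent vertex sets, each of diameter $O(\log n)$ as measured in the network, so that every vertex is selected with probability at least $1/4$.

\begin{proof}
For $k>2\Delta$ use Theorem~\ref{thm:main} with $\eps=1$. So assume $k\le2\Delta<2n$. Let $h=2k^2$ and $\gamma=1/(2k)$, as in Lemma~\ref{lem:gap}. Choose $R=O_A(k^2\log n)$ so that $e^{8n^2\zeta}-1\le\delta(\gamma)$.

Consider any fixed order of the vertices. Color each vertex $v$ according to $\tilde\mu_v$, computed in the instance where the earlier vertices are pinned. The result is a proper coloring. By the chain rule and Lemma~\ref{lem:estimate}, its law has pointwise error at most $\delta(\gamma)$. The choice at $v$ reads only colors within distance $R+2$.

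Proceed in phases. In each phase, run the Linial--Saks procedure with fresh randomness on the graph that joins vertices at distance at most $R+2$ in $G$. Each selected set then colors its uncolored vertices in order of identifiers. Different sets are more than $R+2$ apart, so this is equivalent to a sequential execution. The resulting order is independent of the randomness used to choose colors. Hence the final coloring $Y$ has pointwise error at most $\delta(\gamma)$.

A phase takes $O(R\log n)$ rounds. After $O_A(\log n)$ phases all vertices are colored, except with probability $n^{-A-1}$. Lemma~\ref{lem:correct} makes the output exactly uniform. The total is $O_A(R\log^2n+h)=O_A(\Delta^2\log^3n)$ rounds, except with probability $2n^{-A-1}$.
\end{proof}

\section{Proof of the Lower Bound}

Let $\kappa=\sqrt{(k-\Delta)/\Delta}\le1$. We construct graphs in which correlations at distance $D$ are of order at least $e^{-14\kappa D}$. As in~\cite{FSY}, we then use the fact that distant outputs of a fast algorithm are independent. Our construction counts graphs together with their colorings, a device that Mizgerd~\cite{Mizgerd} also uses for his lower bound on the relaxation time.

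\subsection{Correlations in Bipartite Graphs}

Put $\xi_v=\one(\sigma(v)=1)-\one(\sigma(v)=2)$. The nonnegativity in the next lemma is classical; see~\cite{FS}.

\begin{lemma}\label{lem:path}
Let $u,w$ lie on the same side of a bipartite graph. Then $\E[\xi_u\xi_w]\ge0$. If they are joined by a path of length $\ell$, then $\E[\xi_u\xi_w]\ge\frac2k(k-1)^{-\ell}$.
\end{lemma}

\begin{proof}
The $\{1,2\}$-clusters can be flipped independently. So $\E[\xi_u\xi_w]$ is the probability that $u$ and $w$ lie in the same such cluster. It suffices to bound the probability that the path $v_0,\dots,v_\ell$ uses only the colors $1$ and $2$.

The vertex $v_0$ has one of these colors with probability $2/k$. Condition on an alternating coloring of $v_0,\dots,v_i$, and let $a\in\{1,2\}$ be the color that would continue it. Let $c\notin\{1,2\}$. If $v_{i+1}$ has color $c$, flip its $\{a,c\}$-cluster. This cluster contains none of $v_0,\dots,v_i$. Indeed, those with color $a$ are on the same side as $v_{i+1}$, while all cluster vertices on that side have color $c$. The flip is injective, so $a$ is at least as likely as $c$ at $v_{i+1}$. The color of $v_i$ is impossible there, so $a$ has conditional probability at least $1/(k-1)$.
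\end{proof}

\subsection{A Random Layered Graph}

Let $d=\lfloor\Delta/2\rfloor$, and let $m,N,D$ be positive integers with $D$ even. Take layers $V_{-N},\dots,V_{D+N}$, each a copy of $[m]$. Join each two consecutive layers by $d$ labelled perfect matchings. The resulting multigraph $H$ is bipartite with maximum degree at most $\Delta$. Merging parallel edges does not affect its colorings.

Choose $(H,\sigma)$ uniformly among all pairs consisting of such a multigraph and one of its colorings. Then $H$ has probability proportional to its number $Z(H)$ of colorings, and $\sigma$ is uniform given $H$.

The colorings $\sigma_i\in[k]^m$ of the layers have joint law proportional to $\prod_iM(\sigma_i,\sigma_{i+1})$. Here $M(x,y)$ is the probability that $d$ independent uniform matchings between layers colored $x$ and $y$ have no monochromatic edge. The matrix $M$ is symmetric. It is positive at $(x,y)$ whenever $x$ and $y$ differ in every coordinate, so $M^2$ has positive entries.

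By the Perron--Frobenius theorem, $M^N\one$, suitably normalized, converges exponentially fast to the positive eigenvector $\psi$ of $M$. Let $P$ be the reversible Markov chain with $P(x,y)\propto M(x,y)\psi(y)$. The law of $(\sigma_0,\dots,\sigma_D)$ is then within total variation distance $O(e^{-c_1N})$ of the stationary chain $P$. The constant $c_1>0$ and the implied constant depend only on $k,\Delta,m$.

Call a function on $[k]^m$ \emph{odd} if it changes sign when colors $1$ and $2$ are exchanged. The chain $P$ commutes with this exchange. Let $\beta$ be the largest absolute value of an eigenvalue of $P$ on odd functions.

\begin{lemma}\label{lem:beta}
There is $m=m(k,\Delta)$ for which $\beta\ge e^{-14\kappa}$.
\end{lemma}

\begin{proof}
Fix an even $D$, let $\ell=\lceil1/\kappa\rceil D$, and take $N\ge\ell$. Call $u\in V_0$ \emph{good} if all non-backtracking walks of length $\ell$ from $u$ are paths and have distinct endpoints. We claim that $u$ is good with probability at least $1/2$ when $m$ is large in terms of $k$ and $\ell$, uniformly in $N$.

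A switching replaces two edges $xy',x'y$ of one matching by $xy,x'y'$. By Observation~\ref{obs:half}, it multiplies $Z(H)$ by at most $4$. Let $J$ be a set of $j$ labelled edges that can occur together. Inserting them one at a time by switchings maps the uniform law on multigraphs to the uniform law on those containing $J$. Hence, under our weighted law,
\[
\Pr(J\subseteq H)\le4^j(m-j)^{-j}.
\]
If $u$ is not good, it lies in a connected subgraph with $j\le2\ell$ edges and at most $j$ vertices. There are $O_{k,\ell}(m^{j-1})$ candidates for such a subgraph. So $u$ fails to be good with probability $O_{k,\ell}(1/m)$, which proves the claim.

Let $F_i=\sum_{v\in V_i}\xi_v$, an odd function of $\sigma_i$. Given $H$, each $\xi_v$ has mean $0$ and variance $2/k$. So Lemma~\ref{lem:blocks} gives $\E F_0^2\le2km$.

Each pattern of upward and downward steps is followed by at least $(d-1)^\ell$ non-backtracking walks from $u$. A good vertex is therefore joined by paths of length $\ell$ to at least $\binom{\ell}{(\ell+D)/2}(d-1)^\ell$ vertices of $V_D$. By Lemma~\ref{lem:path},
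\[
\E[F_0F_D]\ge\frac mk\binom{\ell}{(\ell+D)/2}\Bigl(\frac{d-1}{k-1}\Bigr)^\ell .
\]
Let $N\to\infty$. In the stationary chain, $\E[F_0F_D]\le\beta^D\,\E F_0^2$. We use the standard bound $\binom{\ell}{(\ell+D)/2}\ge2^\ell e^{-D^2/\ell}/(\ell+1)$. Since $\Delta\ge6$, we also have
\[
\log\frac{k-1}{2d-2}\le\frac{k-\Delta+2}{\Delta-3}\le6\kappa^2 .
\]
As $D/\kappa\le\ell\le2D/\kappa$, it follows that
\[
\beta^D\ge\frac{\exp(-D^2/\ell-6\kappa^2\ell)}{2k^2(\ell+1)}\ge\frac{e^{-13\kappa D}}{2k^2(\ell+1)} .
\]
Choose $D$ so large that $2k^2(\ell+1)\le e^{\kappa D}$, and then choose $m$ as in the claim.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
Fix $m$ as in Lemma~\ref{lem:beta}. Let $\varphi$ be an odd eigenfunction of $P$ with eigenvalue $\pm\beta$ and $\|\varphi\|_\infty=1$. Let $\omega>0$ be the stationary mean of $\varphi^2$. None of these depends on $n$.

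Now let $D$ be the largest even integer with $D\le(\log n)/(140\kappa)$, and let $N=D^2$. In the stationary chain,
\[
\E[\varphi(\sigma_0)\varphi(\sigma_D)]=\omega\beta^D\ge\omega n^{-1/10}.
\]
For large $n$, the error $O(e^{-c_1N})$ is less than half of the right side. By averaging, there is a fixed graph $H$ whose uniform coloring satisfies
\[
\E[\varphi(\sigma_0)\varphi(\sigma_D)]\ge\rho:=\tfrac12\omega n^{-1/10}.
\]
Since $\varphi$ is odd, $\E\varphi(\sigma_0)=0$. The graph $H$ has $O_k(\log^2n)$ vertices. Let $G$ consist of $r=\lceil\sqrt n\rceil$ disjoint copies of $H$, padded with isolated vertices. For a labelling of $G$, let $U_i$ and $U_i'$ be the values of $\varphi$ on layers $0$ and $D$ of the $i$th copy.

Consider an algorithm with $t\le(\log n)/(300\kappa)$ rounds. For large $n$ we have $2t<D$. So, for its output, the $2r$ variables $U_i,U_i'$ depend on disjoint sets of random bits and are independent. Let $m_i$ be the mean of $U_i'$ under the algorithm, and put
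\[
W=\sum_{i=1}^rU_i\,(U_i'-m_i).
\]
The mean of $W$ is $0$ under the algorithm and at least $r\rho$ under $\mu$. Under both laws the summands are independent and bounded by $2$ in absolute value. By Chebyshev's inequality, the event $W\ge r\rho/2$ has probability at most $16/(r\rho^2)$ under the algorithm and at least $1-16/(r\rho^2)$ under $\mu$. Since $r\rho^2\to\infty$, the total variation distance exceeds $1/2$ for large $n$.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{AJKPV} N. Anari, V. Jain, F. Koehler, H. T. Pham, and T.-D. Vuong. Entropic independence: optimal mixing of down-up random walks. STOC, 2022.

\bibitem{Boban} M. Boban, X. Chen, W. Feng, H. Guo, J. Liu, K. Liu, X. Yang, and X. Zhang. Optimal mixing of Glauber dynamics for multi-spin systems near the tree uniqueness threshold. arXiv:2612.26738.

\bibitem{CFV} C. Carlson, D. Frishberg, and E. Vigoda. Improved distributed algorithms for random colorings. arXiv:2309.07859.

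\bibitem{CV} C. Carlson and E. Vigoda. Flip dynamics for sampling colorings: improving $(11/6-\eps)$ using a simple metric. SODA, 2025.

\bibitem{CDMPP} S. Chen, M. Delcourt, A. Moitra, G. Perarnau, and L. Postle. Improved bounds for randomly sampling colorings via linear programming. SODA, 2019.

\bibitem{CE} Y. Chen and R. Eldan. Localization schemes: a framework for proving mixing bounds for Markov chains. FOCS, 2022.

\bibitem{CLV} Z. Chen, K. Liu, and E. Vigoda. Optimal mixing of Glauber dynamics: entropy factorization via high-dimensional expansion. STOC, 2021.

\bibitem{DSV} V. Dani, F. Schager, and T. de Vos. Optimal distributed exact sampling of colorings of trees. arXiv:2612.40918.

\bibitem{DS} P. Diaconis and L. Saloff-Coste. Logarithmic Sobolev inequalities for finite Markov chains. \emph{Ann. Appl. Probab.} 6, 1996.

\bibitem{Restrictions} \emph{Entropy tensorisation from random restrictions: one influence criterion for colourings and mutual choices.} arXiv:2612.48223.

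\bibitem{FHY18} W. Feng, T. P. Hayes, and Y. Yin. Distributed symmetry breaking in sampling (optimal distributed randomly coloring with fewer colors). Preprint, 2018.

\bibitem{FHY21} W. Feng, T. P. Hayes, and Y. Yin. Distributed Metropolis sampler with optimal parallelism. SODA, 2021.

\bibitem{FSY} W. Feng, Y. Sun, and Y. Yin. What can be sampled locally? PODC, 2017.

\bibitem{FY} W. Feng and Y. Yin. On local distributed sampling and counting. PODC, 2018.

\bibitem{FS} S. J. Ferreira and A. D. Sokal. Antiferromagnetic Potts models on the square lattice: a high-precision Monte Carlo study. \emph{J. Stat. Phys.} 96, 1999.

\bibitem{FG} M. Fischer and M. Ghaffari. A simple parallel and distributed sampling technique: local Glauber dynamics. DISC, 2018.

\bibitem{FJY} X. Fu, Y. Jiang, and Y. Yin. Perfect simulation of Las Vegas algorithms via local computation. arXiv:2311.11679.

\bibitem{GLMP} A. G\"obel, J. Liu, P. Manurangsi, and M. Pappik. Perfect sampling from rapid mixing. Preprint, 2024.

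\bibitem{Gross} L. Gross. Logarithmic Sobolev inequalities. \emph{Amer. J. Math.} 97, 1975.

\bibitem{Jerrum} M. Jerrum. A very simple algorithm for estimating the number of $k$-colorings of a low-degree graph. \emph{Random Structures Algorithms} 7, 1995.

\bibitem{JVV} M. Jerrum, L. Valiant, and V. Vazirani. Random generation of combinatorial structures from a uniform distribution. \emph{Theoret. Comput. Sci.} 43, 1986.

\bibitem{LO} A. Li and S. Oveis Gharan. Local-to-global theorems based on cones with applications to graph coloring. arXiv:2610.37721.

\bibitem{Linial} N. Linial. Locality in distributed graph algorithms. \emph{SIAM J. Comput.} 21, 1992.

\bibitem{LS} N. Linial and M. Saks. Low diameter graph decompositions. \emph{Combinatorica} 13, 1993.

\bibitem{Luby} M. Luby. Removing randomness in parallel computation without a processor penalty. \emph{J. Comput. System Sci.} 47, 1993.

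\bibitem{Mizgerd} C. Mizgerd. The Glauber dynamics mixes rapidly on $(\Delta+2)$-colorings. arXiv:2612.51126.

\bibitem{MOS} E. Mossel, K. Oleszkiewicz, and A. Sen. On reverse hypercontractivity. \emph{Geom. Funct. Anal.} 23, 2013.

\bibitem{PS} S. V. Pemmaraju and J. Z. Sobel. Exact distributed sampling. arXiv:2303.02714.

\bibitem{SS} Shao and Shi. Preprint on Jerrum's conjecture, 2026. Cited as described in \cite{Mizgerd,DSV,Restrictions}.

\bibitem{Vigoda} E. Vigoda. Improved bounds for sampling colorings. \emph{J. Math. Phys.} 41, 2000.

\bibitem{Yang} X. Yang. Glauber dynamics for sampling colorings: rapid mixing above $(1+1/\mathrm e)\Delta$ via hidden hard-core models. arXiv:2611.04699.

\end{thebibliography}
\end{document}
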